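\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Stability of Pyramidal Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hurwitz stable monic polynomials of degree $n\geq 3$ form a non-convex set. Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu constructed pyramids, spanned by $n+1$ polynomials, whose interiors lie in this set. We derive their result from one inequality: in the closed right half plane, each vertex divided by the apex has nonnegative real part. Neither the Edge Theorem nor the Routh--Hurwitz criterion is needed. The same inequality determines all the unstable points of the closed pyramid.
\end{abstract}

\section{Introduction}

Let
\[
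a(s)=a_1+a_2s+\dots+a_ns^{n-1}+s^n
\]
be a real polynomial, which we identify with the point $a=(a_1,\dots,a_n)^T$ of $\mathbb{R}^n$. We call $a$ (Hurwitz) stable if it has no root with $\re s\geq 0$, and write
\[
\mathcal{H}^n=\{a\in\mathbb{R}^n:\ a(s)\neq 0 \text{ whenever } \re s\geq 0\}.
\]
For $n\geq 3$ this set is not convex, so the stability of a polytope cannot be inferred from that of its vertices.

Dzhafarov, Esen and B\"uy\"ukk\"oro\u{g}lu \cite{DEB} found pyramids with stable interior whose apex $a^0$ lies in $\mathcal{H}^n$ and whose other vertices $a^1,\dots,a^n$ lie on the boundary of $\mathcal{H}^n$. Their proof, the only earlier one known to us, sorts the edges into types, tests these with the Routh--Hurwitz inequalities of degrees three and four, and then applies the Edge Theorem \cite{BHH}. (The same authors returned to stable polytopes in \cite{DEB2}, which we have not been able to consult.)

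Here we prove the two theorems of \cite{DEB} directly, by showing that
\begin{equation}
\label{key}
\re\frac{a^j(s)}{a^0(s)}\geq 0\qquad (\re s\geq 0,\quad j=0,1,\dots,n).
\end{equation}
This condition involves one vertex at a time and is preserved by convex combinations. Since we check it on the whole closed half plane, no argument about continuity of roots is required either.

In the language of network theory, (\ref{key}) says that $a^j/a^0$ is positive real. Comparing a convex family with one fixed polynomial in this way is a known idea. It is studied by Dasgupta and Bhagwat \cite{DB} and by Anderson et al.\ \cite{ADKKM}; see \cite{XXJDWY} for a recent account. Closest to our use of it is the method of Henrion, \v{S}ebek and Ku\v{c}era \cite{HSK}, who build convex subsets of the stability region around a ``central polynomial''. What we add is the observation that the apex serves as a central polynomial for the pyramids of \cite{DEB}. No result from these papers is used below.

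\section{Pyramids in $\mathcal{H}^n$}

We recall the construction of \cite{DEB}, beginning with even degree $n=2m$. Take real numbers $\alpha_1,\dots,\alpha_m\geq 1$ and put
\[
a^0(s)=q_1(s)\cdots q_m(s),\qquad q_k(s)=s^2+\alpha_ks+\alpha_k .
\]
A quadratic with positive coefficients is stable, so $a^0\in\mathcal{H}^n$. Each of the other vertices is obtained by deleting one non-leading term from one factor:
\begin{equation}
\label{vertices}
a^{2k-1}(s)=\frac{s^2+\alpha_k}{q_k(s)}\,a^0(s),\qquad
a^{2k}(s)=\frac{s^2+\alpha_ks}{q_k(s)}\,a^0(s)
\end{equation}
for $k=1,\dots,m$. The pyramid is
\begin{equation}
\label{even}
\mathcal{P}=\mathrm{conv}\{a^0,a^1,\dots,a^{2m}\}.
\end{equation}
The $\alpha_k$ are assumed distinct in \cite{DEB}, but Theorems \ref{th1} and \ref{th2} do not need this.

\begin{theorem}[{\cite[Theorem 1]{DEB}}]
\label{th1}
Every interior point of the polytope (\ref{even}) is stable.
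\end{theorem}

\begin{proof}
Fix $s$ with $\re s\geq 0$, so that $a^0(s)\neq 0$. We first prove (\ref{key}), which is trivial for $j=0$. For $j\geq 1$, all factors but one cancel in the quotient, leaving $a^j(s)/a^0(s)=g/(g+h)$, where $h$ is the deleted term and $g$ is the rest of its factor. The real part of this number has the sign of
\[
\re\bigl(g\,\overline{(g+h)}\bigr)=|g|^2+\re(g\bar h).
\]
Write $\alpha$ for the parameter of the factor. If $g=s^2+\alpha$ and $h=\alpha s$, then
\begin{equation}
\label{first}
|g|^2+\re(g\bar h)=|g|^2+\alpha\,(|s|^2+\alpha)\re s\geq 0 .
\end{equation}
If $g=s^2+\alpha s$ and $h=\alpha$, then $|g|=|s|\,|s+\alpha|\geq\alpha|s|$ and $\re g\geq\re(s^2)\geq-|s|^2$. As $\alpha\geq 1$, this gives
\begin{equation}
\label{second}
|g|^2+\re(g\bar h)\geq(\alpha^2-\alpha)|s|^2\geq 0 .
\end{equation}
Thus (\ref{key}) holds. Taking convex combinations, we get $\re\bigl(b(s)/a^0(s)\bigr)\geq 0$ for all $b\in\mathcal{P}$.

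Now let $a$ be an interior point of $\mathcal{P}$. Then $b=a+\varepsilon(a-a^0)$ lies in $\mathcal{P}$ for some $\varepsilon>0$. If $a(s)$ were zero, we would have $b(s)/a^0(s)=-\varepsilon<0$. Hence $a(s)\neq 0$ whenever $\re s\geq 0$.
\end{proof}

For odd degree $n=2m+1$, take one more number $\alpha_{m+1}\geq 1$ and use the stable apex
\[
a^0(s)=q_1(s)\cdots q_m(s)\,(s+\alpha_{m+1}).
\]
With this $a^0$, define $a^1,\dots,a^{2m}$ by (\ref{vertices}), and put $a^{2m+1}(s)=q_1(s)\cdots q_m(s)\,s$. The pyramid is now
\begin{equation}
\label{odd}
\mathcal{P}=\mathrm{conv}\{a^0,a^1,\dots,a^{2m+1}\}.
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{DEB}}]
\label{th2}
Every interior point of the polytope (\ref{odd}) is stable.
\end{theorem}

\begin{proof}
The only new quotient is $a^{2m+1}(s)/a^0(s)=g/(g+h)$, with $g=s$ and $h=\alpha_{m+1}$. For $\re s\geq 0$ we have
\begin{equation}
\label{third}
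|g|^2+\re(g\bar h)=|g|^2+\alpha_{m+1}\re s\geq 0 .
\end{equation}
So (\ref{key}) holds again, and the rest of the previous proof is unchanged.
\end{proof}

This establishes both theorems of \cite{DEB}. If $\mathcal{P}$ has dimension less than $n$, the same proofs show that its relative interior is stable, because $a+\varepsilon(a-a^0)$ stays in the affine hull of $\mathcal{P}$.

The argument in \cite{DEB} also finds which edges of $\mathcal{P}$ are stable. The case of equality in (\ref{key}) gives this information for faces of every dimension.

\begin{theorem}
\label{th3}
Let $\mathcal{P}$ be the polytope (\ref{even}) or (\ref{odd}), with $\alpha_1,\dots,\alpha_m$ distinct. Its unstable points are exactly the $m$ points $a^1,a^3,\dots,a^{2m-1}$ and the points of $\mathrm{conv}\{a^j:\ a^j(0)=0\}$.
\end{theorem}

\begin{proof}
Let $\re s\geq 0$. The left sides of (\ref{first}), (\ref{second}) and (\ref{third}) are positive when $g\neq 0$. This is evident in (\ref{first}) and (\ref{third}). In (\ref{second}), $g\neq 0$ forces $s\neq 0$, so that $|s+\alpha|>\alpha$ and $|g|>\alpha|s|$. Therefore (\ref{key}) is strict unless $a^j(s)=0$.

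It follows that a convex combination $\sum_j\lambda_ja^j$ vanishes at $s$ if and only if every $a^j$ with $\lambda_j>0$ vanishes at $s$. In the closed right half plane, $a^0$ has no root, $a^{2k-1}$ has just the roots $\pm i\sqrt{\alpha_k}$ for $1\leq k\leq m$, and each remaining $a^j$ has just the root $0$. Since the $\alpha_k$ are distinct, the theorem follows.
\end{proof}

\end{document}
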